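# A Short Proof of the Variance Formulas for One Permutation Hashing with Re-randomized Densification

Claude

*Autonomous unpublished manuscript*

## Abstract

One permutation hashing (OPH) estimates the Jaccard similarity of two sets from $K$ bins, and densification supplies hash values for the empty bins. The main theorem of Li, Li and Zhang (NeurIPS 2019) gives the exact variance of four such schemes for any number $M$ of hashes. We prove it by one short argument that covers all four schemes and all $M$, and uses no earlier result. We also correct the placement of an expectation in the published densification formula. As a by-product, we obtain explicit variances that do not require the distribution of the number of empty bins.

## 1 Introduction

For non-empty sets $S,T\subseteq[D]=\{1,\dots,D\}$, write

$$a=|S\cap T|,\qquad f=|S\cup T|,\qquad J=\frac af,\qquad \tilde J=\frac{a-1}{f-1}.$$

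Here $J$ is the Jaccard similarity. We assume $f\ge2$, since otherwise $S=T$ and every estimator below is exact.

Minwise hashing [1] estimates $J$ at the cost of one permutation per hash. OPH [6] permutes the data once and takes a minimum in each of $K$ bins. Densification [10, 11, 12] lets an empty bin borrow the value of a non-empty one. Re-randomization [5] shuffles the lending bin afresh before taking its minimum.

### 1.1 Earlier variance analyses

Theorem 1 of [5] gives the variances of four schemes, called Rs, RsRe, Den and DenRe. It implies that DenRe is the most accurate of them. The case of Den with $M=K$ is due to Shrivastava [10], and the calculation for DenRe with $M=K$ reappears in [7].

These proofs follow Shrivastava and Li [12]. They split each collision indicator into an "empty" part and a "non-empty" part, square the sum, and evaluate each kind of cross term. The proof in [5] takes bin-wise unbiasedness from [6]. It then makes separate calculations for Rs, for RsRe, for $M\le K$ and for $M>K$.

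Our ingredients have precedents. The mixture $pJ+(1-p)J\tilde J$ occurs in [10, 12], with $p$ the chance that two hashes use the same bin, and [5] refines it inside a bin. Conditioning on the image of the union is used by Dahlgaard, Knudsen and Thorup [2] for fast similarity sketching. Kang, Hood and Wong [4] use it to obtain exact covariances for circulant MinHash. The sketches in [2, 3] are defined as minima under two-level orders, which is how we view densification.

### 1.2 Our contributions

We write every densified hash as the minimum under one total order. The variance then depends only on how often two hashes select the same point of the union. Two hashes that stay in their own bins never do, and, given the set of non-empty bins, all other pairs do so with one common probability. This removes the splitting of indicators, the appeal to [6], and the separate expansions for the different schemes and ranges of $M$. The complete proof is in Sections 4.1 and 4.2.

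The same viewpoint evaluates the expectations in the theorem (Theorem 2). The separate result of [5] on weighted data is not treated here.

## 2 The Four Hashing Schemes

Let $D=Kd$. A uniform permutation $\sigma$ of $[D]$ sends coordinates to *positions*, which are cut into $K$ consecutive bins of length $d$. Hash $i\in[M]$ has a search order $\tau_i$ of the bins and a uniform order $\pi_i$ of the $d$ slots of a bin. All these objects are independent, and all input sets share them.

> **Algorithm 1: Hash $i$ of a non-empty set $W$**
>
> 1. Visit the bins in the order $\tau_i$, and stop at the first one that meets $\sigma(W)$.
> 2. Output as $h_i(W)$ the first position of $\sigma(W)$ in that bin, under the order in Table 1.

Table 1: The schemes of [5].

| Scheme | Search order $\tau_i$ | Order inside a bin |
|---|---|---|
| Rs | uniform | natural |
| RsRe | uniform | $\pi_i$ |
| Den | uniform, conditioned to start at bin $i$ if $i\le K$ | natural |
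| DenRe | as for Den | natural in bin $i$ if $i\le K$; otherwise $\pi_i$ |

A uniform search order is equivalent to probing independent uniform bins until one succeeds. Any one-to-one encoding of the output of $h_i$ gives the same collisions. In every scheme the estimator is

$$\hat J=\frac1M\sum_{i=1}^M C_i,\qquad C_i=\mathbf 1\{h_i(S)=h_i(T)\},$$

and we write $V(M)$ for its variance.

## 3 Theoretical Analysis

Let $Z=\sigma(S\cup T)$, a uniform $f$-subset of $[D]$, and let $f_k$ be the number of its points in bin $k$. Call bin $k$ *empty* if $f_k=0$. Let $\mathcal N$ be the set of non-empty bins and $m=|\mathcal N|$.

We first define the quantity $\tilde E_0$ that appears in the theorem. Let $H(\ell,n)$ be the coefficient of $z^n$ in $((1+z)^d-1)^\ell$. Multiplying out one factor at a time gives the recursion by which [5] computes these numbers.

**Lemma 1.** *Let $B$ be a possible value of $\mathcal N$, with $|B|=\ell$. For every $k\in B$,*

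$$\mathbb E\Big[\frac1{f_k}\,\Big|\,\mathcal N=B\Big]=\tilde E_0(\ell):=\sum_{j=1}^d\frac1j\binom dj\frac{H(\ell-1,f-j)}{H(\ell,f)}.$$

Now set

$$\rho(m)=\begin{cases}1/m&\text{for Rs and Den},\\ \tilde E_0(m)/m&\text{for RsRe and DenRe},\end{cases}\qquad e(m)=\rho(m)J+(1-\rho(m))J\tilde J.$$

In the two cases, $\mathbb E[e(m)]$ is the constant called $E_1$ and $E_2$, respectively, in [5]. For Den and DenRe, let $R$ be the number of non-empty bins among the first $\min(M,K)$. For Rs and RsRe, let $R=0$.

**Theorem 1.** *For each of the four schemes and every $M\ge1$, we have $\mathbb E[\hat J]=J$ and*

$$V(M)=\frac JM+\frac1{M^2}\mathbb E\Big[R(R-1)J\tilde J+\big(M(M-1)-R(R-1)\big)e(m)\Big]-J^2.\tag{1}$$

*In particular, for Rs and RsRe,*

$$V(M)=\frac JM+\frac{M-1}M\,\mathbb E[e(m)]-J^2.\tag{2}$$

*For Den and DenRe with $M\le K$, if $N$ counts the empty bins among the first $M$, then*

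$$V(M)=\frac JM+\frac{\mathbb E[(M-N)(M-N-1)]\,J\tilde J+\mathbb E[N(2M-N-1)\,e(m)]}{M^2}-J^2.\tag{3}$$

*For Den and DenRe with $M>K$,*

$$V(M)=\frac{K^2(V(K)+J^2)+(M-K)(M+K-1)\,\mathbb E[e(m)]+(M-K)J}{M^2}-J^2.\tag{4}$$

The comparison of the schemes can be read from (1). Since $0\le\tilde E_0\le1$ and $J\tilde J\le J$, re-randomization can only lower $e(m)$. Since $e(m)\ge J\tilde J$, a positive $R$ can only lower the variance. Hence DenRe has the smallest variance and Rs the largest. Since $R\le K$, we also get $V(M)\to\mathbb E[e(m)]-J^2$ as $M\to\infty$.

**A correction.** Equation (11) in the supplement of [5] prints the last expectation of (3) as a product, $\mathbb E[N(2M-N-1)]\,E_1$. Because $N$ and $m$ are dependent, $e(m)$ must stay inside the expectation, as it does for $M=K$ in [7, 10].

For example, take Den with $D=4$, $K=M=2$, $S=\{1\}$ and $T=\{1,2\}$. With probability $2/3$ the two elements fall in different bins, and $\hat J=1/2$. Otherwise $\hat J$ is $0$ or $1$. The variance is therefore $1/12$, in agreement with (3). The product form gives $\frac14\cdot\frac23\cdot\frac13=\frac1{18}$.

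**Explicit variances.** The next result is not needed for Theorem 1. Put $w_n(r)=\sum_{s=r+1}^n1/s$, with empty sums equal to zero. Let $\beta_t=1$ for Rs and Den, and $\beta_t=w_d(t)$ for RsRe and DenRe. Define

$$g_r=\binom Df^{-1}\sum_{t=0}^{d-1}\beta_t\binom{rd+t}{f-1},\qquad q=\sum_{r=0}^{K-1}w_K(r)\,g_r,\qquad q'=\sum_{r=0}^{K-2}\Big(w_{K-2}(r)+\frac2{K-1}\Big)g_r.$$

**Theorem 2.** *Let $L=\min(M,K)$ for Den and DenRe, and $L=0$ for Rs and RsRe. Then*

$$V(M)=\frac{J(1-J)}{f-1}\left[\frac f{M^2}\Big(M+M(M-1)q-L(L-1)(q-q')\Big)-1\right].$$

## 4 Proofs of Theorems

### 4.1 Proof of Lemma 1

*Proof.* Given $\mathcal N=B$, the set $Z$ is uniform among the $H(\ell,f)$ sets of size $f$ that meet exactly the bins in $B$. Of these, $\binom djH(\ell-1,f-j)$ have $j\ge1$ points in bin $k$. □

### 4.2 Proof of Theorem 1

*Proof.* Order all $D$ positions first by bin, according to $\tau_i$, and then inside each bin as in Table 1. Under this order, $h_i(W)$ is the first point of $\sigma(W)$. Let $X_i$ be the first point of $Z$. It is the earlier of $h_i(S)$ and $h_i(T)$, so

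$$C_i=1\iff X_i\in\sigma(S\cap T).\tag{5}$$

**Revealing the intersection last.** Condition on $Z$ and on all the orders. This fixes every $X_i$ and leaves $\sigma(S\cap T)$ a uniform $a$-subset of $Z$. Such a subset contains one given point with probability $J$, and two given distinct points with probability $J\tilde J$. Hence $\mathbb E[C_i]=J$ and

$$\mathbb E[C_iC_j\mid\mathcal N]=J\tilde J+(J-J\tilde J)\,P(X_i=X_j\mid\mathcal N).\tag{6}$$

**Selecting the same point.** Call hash $i$ *anchored* if the scheme prescribes that it start at bin $i$, and that bin is non-empty. The set $\mathcal N$ determines which hashes are anchored, and there are $R$ of them. We claim that for $i\ne j$,

$$P(X_i=X_j\mid\mathcal N)=\begin{cases}0&\text{if both are anchored},\\ \rho(m)&\text{otherwise}.\end{cases}\tag{7}$$

Two anchored hashes use different bins, which gives the first case.

Otherwise, say $j$ is not anchored. Fix $Z$, $\tau_i$ and $\pi_i$, and let $k$ be the bin of $X_i$. The order $\tau_j$ ranks the non-empty bins uniformly, so $X_j$ lies in bin $k$ with probability $1/m$. Without re-randomization, it then equals $X_i$. With re-randomization, it then equals $X_i$ with probability $1/f_k$. Since $k$ depends only on $\mathcal N$ and $\tau_i$, and $\tau_i$ is independent of $Z$, Lemma 1 shows that $1/f_k$ has mean $\tilde E_0(m)$ given $\mathcal N$. This proves (7).

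**Counting pairs.** By (6) and (7), $\mathbb E[C_iC_j\mid\mathcal N]$ equals $J$ for the $M$ pairs with $i=j$. It equals $J\tilde J$ for the $R(R-1)$ ordered pairs of distinct anchored hashes, and $e(m)$ for all other pairs. Summing and taking expectations gives (1).

Setting $R=0$ gives (2), and setting $R=M-N$ gives (3). For Den and DenRe with $M\ge K$, we have $R=m$ regardless of $M$. So (1) yields

$$M^2(V(M)+J^2)-K^2(V(K)+J^2)=(M-K)J+\big(M(M-1)-K(K-1)\big)\mathbb E[e(m)],$$

which is (4). □

**Remark.** DenRe can be implemented by reading $\pi_i$, for $i\le K$, from the relative order of the coordinates that $\sigma$ sends to bin $i$ (see [8]). Both theorems cover this version. Indeed, (5) still holds, and $X_i$ involves $\pi_i$ only when bin $i$ is empty. Given the restriction of $\sigma$ to $S\cup T$, the relative orders in the empty bins are independent and uniform. Thus the joint law of $\sigma(S\cap T),X_1,\dots,X_M$ is unchanged.

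### 4.3 Proof of Theorem 2

*Proof.* Sum the expectations of (6), using $J^2-J\tilde J=J(1-J)/(f-1)$ and $J-J\tilde J=fJ(1-J)/(f-1)$. This gives

$$V(M)=\frac{J(1-J)}{f-1}\Big[\frac f{M^2}\sum_{i,j}P(X_i=X_j)-1\Big].$$

It remains to show, for $i\ne j$, that $P(X_i=X_j)$ is $q'$ when $i,j\le L$, and $q$ otherwise.

Take an independent uniform position $x$, and let $b$ be its bin. Let $r$ count the bins that follow $b$ in both $\tau_i$ and $\tau_j$. Let $t$ count the positions of bin $b$ that follow $x$ for both hashes. Then $X_i=X_j=x$ exactly when $Z$ consists of $x$ and $f-1$ of the $rd+t$ positions that follow $x$ in both orders. Therefore

$$P(X_i=X_j)=D\,\mathbb E\binom{rd+t}{f-1}\Big/\binom Df.\tag{8}$$

**Common successors.** Suppose that a marked item among $n$ has uniform rank in one order. Let a second order be uniform and independent of both the first order and the mark. The mark and its successors in the first order form a set whose size $s$ is uniform on $[n]$. The second order gives the mark a uniform rank in that set. So the mark has exactly $u$ common successors with probability

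$$\frac1n\sum_{s=u+1}^n\frac1s=\frac{w_n(u)}n.\tag{9}$$

**The law of $t$.** Fix $b,\tau_i,\tau_j$, which determine $r$. Without re-randomization, $t$ is uniform on $\{0,\dots,d-1\}$. With it, at least one of the two hashes orders bin $b$ afresh, so (9) applies. In both cases $t$ has mass function $\beta_t/d$ and is independent of $r$. Thus (8) becomes $P(X_i=X_j)=K\,\mathbb E[g_r]$.

**The law of $r$.** If $i>L$ or $j>L$, one of the search orders is uniform. By (9), $r$ has mass function $w_K(r)/K$, which gives $q$.

Now let $i,j\le L$. With probability $2/K$ we have $b\in\{i,j\}$. Then $b$ is first in one order and uniform among the last $K-1$ places of the other, so $r$ is uniform on $\{0,\dots,K-2\}$. Otherwise, neither bin $i$ nor bin $j$ is a common successor of $b$, and (9) applies to the remaining $K-2$ bins. Hence $r$ has mass function

$$\frac1K\Big(\frac2{K-1}+w_{K-2}(r)\Big),\qquad 0\le r\le K-2,$$

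which gives $q'$. □

Without re-randomization, $q=\mathbb E[1/m]=\sum_{k=1}^K\frac1k\binom{kd}f\big/\binom Df$. This special case is a finite-bin analogue of Pathak's formula [9] for the mean reciprocal of the number of distinct units in a sample.
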